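# Recovering the Coupling in Distribution to Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution to distribution regression, the input and output samples are often two measurements on the same individuals, with the pairing discarded. We ask how much of their joint law can be learned when that law changes from one pair of samples to the next. The answer is governed by the doubling dimension $d$ of the measure that generates the inputs. The joint density can be estimated consistently up to an additive term of rank $\lfloor d\rfloor$. This rank cannot be lowered, even with a stretched-exponential number of sample pairs. If the marginals form a smooth nondegenerate $d$-parameter family, exactly $d(d-1)/2$ directions stay hidden. In particular, such a family with one parameter reveals the whole joint density, at a polynomial rate.

## 1. Introduction

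Oliva, Póczos and Schneider (2013) learn a map $f$ between distributions from $M$ pairs of samples, drawn from $P_i$ and $f(P_i)$. In their cell experiment, each pair of samples comes from one microscope frame and lists the long and short axes of the same cells. They compare their method with a conditional density estimator, noting that the latter needs to know which input belongs to which output. Their own method does without the pairing and predicts only the output marginal. Is the conditional law really lost with the pairing?

One would expect so. Exact knowledge of all the $P_i$ and $f(P_i)$ leaves their couplings undetermined. Reading the dependence within frames from the variation between frames is the ecological fallacy.

Finite samples, however, say more than their marginal laws do. The sum $\sum_j\varphi(X_j)+\sum_j\psi(Y_j)$ can be computed without the pairing, yet its variance involves $\mathrm{Cov}(\varphi(X),\psi(Y))$. The difficulty is to separate this sampling noise from the much larger variation between frames. Two features of the model of Oliva et al. make that possible: the output is a function of the input, and the inputs come from a doubling measure.

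This paper makes three contributions, for frames of size $n$.

First, we estimate the joint density at a new input up to a term of rank $\lfloor d\rfloor$ (Theorem 5). The family of inputs may be curved or fractal, and may span an infinite-dimensional space. Polynomially many frames suffice if the joint density is a Lipschitz function of the input. Any superpolynomial number suffices if it is Hölder.

Second, for smooth nondegenerate families we reduce the ambiguity to an antisymmetric $d\times d$ matrix and obtain a polynomial rate (Theorem 6).

Third, we prove that neither ambiguity can be reduced when $M\le e^{n^c}$. In the general class, a logarithmic rate and polynomial growth of $M$ are also unavoidable (Theorem 11).

## 2. Model

Inputs lie in $[0,1]^k$ and outputs in $[0,1]^l$. A *model* $\mathfrak m=(\mathcal P,g)$ has two parts. The first is a probability measure $\mathcal P$ on input densities, with support $S$ in the $L_1$ metric. The second assigns to each $p\in S$ a joint density $g(p)$ on $[0,1]^{k+l}$ with first marginal $p$. The second marginal is the regression function $f(p)$. Independent input and output samples correspond to $g(p)=p\otimes f(p)$. We do not assume that the conditional density $g(p)/p$ is the same for different $p$.

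To generate a *frame*, draw $p\sim\mathcal P$, draw $n$ independent pairs $(X_j,Y_j)$ from $g(p)$, and shuffle the $Y_j$ uniformly. Write $F_{\mathfrak m}$ for the law of a frame. We observe $M$ independent frames and $n$ points from a query density $p_0\in S$. The target is $g(p_0)$.

For a kernel $\Delta(x,y)$ with singular values $s_1\ge s_2\ge\cdots$, put
$$\|\Delta\|_{(r)}=\inf_{u_a,v_a}\Big\|\Delta-\sum_{a=1}^r u_a\otimes v_a\Big\|_2=\Big(\sum_{a>r}s_a^2\Big)^{1/2}.$$
This is the $L_2$ error after a term of rank $r$ has been forgiven. We also use the cut norm
$$\|\Delta\|_\square=\sup_{|\varphi|,|\psi|\le1}\langle\Delta,\varphi\otimes\psi\rangle .$$

## 3. Related Work

Póczos et al. (2013) and Oliva et al. (2013) use doubling measures to obtain rates for distribution regression. That work, and later theory such as Szabó et al. (2016), concerns $f$ rather than the coupling.

A single frame is a *broken sample* (DeGroot et al., 1971). Under mild conditions it does not allow consistent estimation of dependence (Bai & Hsing, 2005). The closest results to ours concern many broken samples from one common joint law. Beier et al. (2024) prove nonparametric convergence, and Bi et al. (2026) prove parametric rates that are uniform in $n$. The latter name variation of the law between images as an effect outside their model. A common law is the case of a one-point $S$. To our knowledge, the rank and antisymmetry phenomena for varying laws are new.

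Ecological inference does treat varying laws. It usually either bounds the joint law (Duncan & Davis, 1953) or restricts how the conditional law depends on the input marginal (Goodman, 1953; King, 1997; McCartan & Kuriwaki, 2025). We ask only for Hölder continuity of the joint law, and rely instead on the geometry of $S$.

Several ideas below are borrowed. Support restrictions are known to identify a Gaussian noise variance (Schwarz & Van Bellegem, 2010), and logarithmic rates are familiar when that variance is unknown (Matias, 2002). Gassiat et al. (2022) identify an unknown noise law whose two components are independent, whereas their dependence is our target. Section 6.3.2 is a quantitative relative of the invariance principle of Bony (1969). The lower bounds use the expansion of a broken-sample likelihood over partial matchings (cf. Bai & Hsing, 2005) and moment matching (e.g. Cai & Low, 2011).

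## 4. Minimum Distance Estimator for the Model

Let $\mathbb M$ be the class of models satisfying $\mathfrak A_1$–$\mathfrak A_3$ below. Set
$$\gamma=\frac1{k+l+1},\qquad T=\min\{\log M,\ n^{\beta\gamma^2/50}\},\qquad R^2=c_*T,\qquad \delta=\tfrac15e^{-C_*R^2}.$$
Here $\beta$ is the Hölder exponent in $\mathfrak A_1$. The constant $C_*\ge1$ is chosen large in the proofs of Lemmas 2 and 3. Then $c_*\le1$ is chosen small in the proof of Lemma 1.

Take a smallest set of models in $\mathbb M$ whose frame laws form a $\delta$-net in total variation. For each ordered pair of them, consider the event that the first frame density exceeds the second. Following Yatracos (1985), let $\hat{\mathfrak m}=(\hat{\mathcal P},\hat g)$ be the member of the net that minimizes the largest discrepancy between the probabilities and the empirical frequencies of these events.

## 5. Estimator of Joint Density for Unseen Input Density

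Let $\tilde p_0$ be the histogram of the query sample, with bin width of order $n^{-1/(k+2)}$. Let $\hat p_0$ be an $L_1$-nearest point to $\tilde p_0$ in the support of $\hat{\mathcal P}$. Our estimator is
$$\hat g_0=\hat g(\hat p_0).$$

## 6. Risk Analysis

### 6.1. Assumptions

Write $B(p,u)$ for a closed $L_1$ ball. Fix $d>0$, $K,L\ge1$ and $0<\beta\le1$.

- ($\mathfrak A_1$) *Hölder map.* $\|g(p)-g(p')\|_1\le L\|p-p'\|_1^\beta$ on $S$.
- ($\mathfrak A_2$) *Lipschitz densities.* Each $g(p)$ is $L$-Lipschitz on $[0,1]^{k+l}$.
- ($\mathfrak A_3$) *Doubling measure.* $\mathcal P(B(p,u))\le Kt^{-d}\,\mathcal P(B(p,tu))$ for $p\in S$, $u>0$ and $0<t\le1$.
- ($\mathfrak A_4$) *Enough frames.* $M\ge n^{1/c_*}$. This is used only for the upper bounds.

Positive constants $c,C$ depend only on $k,l,d,K,L,\beta$, and $n$ exceeds such a constant. Under $\mathfrak A_4$ we have $\sqrt{\log n}\le R\le n^{\beta\gamma^2/100}\le n^{\beta/900}$.

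The set $S$ is compact. We use three elementary facts.

- (F1) $\mathcal P(B(p,u))\ge cu^d$ for $p\in S$ and $u\le2$.
- (F2) For $p\in S$ and $t\le1$, a $tu$-separated subset of $S\cap B(p,u)$ has at most $Ct^{-d}$ points.
- (F3) If $h$ is a difference of two admissible joint densities, or of two of their marginals, then $\|h\|_\infty\le C\|h\|_\square^\gamma\le C\|h\|_1^\gamma$.

The first two follow from $\mathfrak A_3$. For the third, $h$ keeps its sign and at least half its maximal size on a box of side $c\|h\|_\infty$.

### 6.2. Lemmas

The next three lemmas are proved in the Appendix. Call $\mathfrak m,\mathfrak m'\in\mathbb M$ *close* if $\mathrm{TV}(F_{\mathfrak m},F_{\mathfrak m'})\le e^{-C_*R^2}$. Primes denote objects belonging to $\mathfrak m'$.

**Lemma 1** *With probability at least $1-1/n$, $\hat{\mathfrak m}$ is close to the true model. This remains true if $\mathbb M$ is replaced by a subclass containing the true model.*

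**Lemma 2** *If $\mathfrak m,\mathfrak m'$ are close, every $p\in S$ has a partner, meaning a $p'\in S'$ with*
$$\|p-p'\|_1+\|f(p)-f'(p')\|_1\le\zeta:=CR/\sqrt n .$$

Given a partner $p'$ of $p$, write $\Delta_p=g'(p')-g(p)$. The next lemma controls this difference.

**Lemma 3** *Let $\mathfrak m,\mathfrak m'$ be close, $p_*\in S$, $|\varphi|,|\psi|\le1$ and $R^2\le H\le n^{1/12}$. Put*
$$D(p)=\sqrt n\,\|p-p_*\|_1,\qquad u(p)=\sqrt n\,\big(\langle\varphi,p-p_*\rangle+\langle\psi,f(p)-f(p_*)\rangle\big),$$
$$G(\lambda)=\int_{D\le HR^3}e^{\lambda u-D/H}\,d\mathcal P .$$
*If $u\le1$ on $S\cap\{D\le2HR^3\}$, then for any partner of $p_*$,*
$$\langle\Delta_{p_*},\varphi\otimes\psi\rangle\le\frac2{R^2}\log\frac{G(0)G(R)}{G(R/2)^2}+\frac CH+Cn^{-\beta/4}.$$

### 6.3. Upper Bounds

Our losses are bounded, so the failure event of Lemma 1 costs $O(1/n)$. We therefore fix a true model $\mathfrak m$ and a fitted model $\mathfrak m'$ that are close. Let $p_0'$ be a partner of $p_0$, and put $\Delta=\Delta_{p_0}$.

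We have $\|\hat p_0-p_0'\|_1\le2\|\tilde p_0-p_0\|_1+2\zeta$. The standard histogram bound is $\mathbb E\|\tilde p_0-p_0\|_1\le Cn^{-1/(k+2)}$. Hence, by $\mathfrak A_1$ and (F3),
$$\mathbb E\|\hat g_0-g'(p_0')\|_1\le Cn^{-\beta/(k+2)},\qquad \mathbb E\|\hat g_0-g'(p_0')\|_\infty\le Cn^{-\beta\gamma^2}.\tag{1}$$
It remains to bound $\Delta$.

#### 6.3.1. Normal Pairs

Call $(\varphi,\psi)$ *normal at* $p_*\in S$ if $|\varphi|,|\psi|\le1$ and
$$\langle\varphi,p-p_*\rangle+\langle\psi,f(p)-f(p_*)\rangle\le\|p-p_*\|_1^{1+\gamma}\qquad\text{for all }p\in S.$$
For such a pair, apply Lemma 3 with $H=R^2$. On $\{D\le2R^5\}$ we have $u\le n^{-\gamma/2}(2R^5)^{1+\gamma}\le1/R$. On $B(p_*,(R\sqrt n)^{-1/\beta})$ we have $|u|\le2L/R$ and $D\le1$. Thus, for $0\le\lambda\le R$,
$$c\,\mathcal P\big(B(p_*,(R\sqrt n)^{-1/\beta})\big)\le G(\lambda)\le C\,\mathcal P\big(B(p_*,R^2/\sqrt n)\big).$$
The upper bound comes from applying $\mathfrak A_3$ to the shells $j-1\le D/H\le j$ and summing. By $\mathfrak A_3$ again, the logarithm of the ratio of the two bounds is at most $C(\log R+(1-\beta)\log n)$. This proves the following.

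**Lemma 4** *If $(\varphi,\psi)$ is normal at $p_*$, then $\langle\Delta_{p_*},\varphi\otimes\psi\rangle\le C\varepsilon$, where*
$$\varepsilon=\frac{\log T+(1-\beta)\log n}{T}.$$

#### 6.3.2. Doubling Dimension

We show that if $\Delta$ has $r$ large singular values, then $S$ nearly contains an $r$-dimensional disc. This is impossible for $r>d$.

Let $r=\lfloor d\rfloor+1$ and $s=s_r(\Delta)$. We may assume $s>0$ and $\varepsilon\le1$. Let $E\subset L_2([0,1]^k)$ be spanned by the first $r$ left singular functions. Since $\|\Delta\|_\infty\le C$, we have $s\le C$, and the first $r$ singular functions on either side are bounded by $C/s$. So for every unit vector $e\in E$ there is a $\psi$ with
$$\|e\|_\infty\le C/s,\qquad|\psi|\le1,\qquad\int\Delta(\cdot,y)\psi(y)\,dy=cs^2e.\tag{2}$$

*Claim.* Let $0<\eta<1$ and $0<\rho\le\min(s,1)$. Suppose that, for a sufficiently large constant $C'$,
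$$C'\Big(\frac{\varepsilon}{\eta^4\rho^3}+\frac{(\rho+\zeta)^{\beta\gamma}}\eta\Big)<s^2.\tag{3}$$
Then every $z\in E$ with $\|z\|_2\le\rho$ has a $p_z\in S$ with $\|p_z-p_0-z\|_2\le4\eta\rho$.

For $z=0$ take $p_z=p_0$. Otherwise let $e=z/\|z\|_2$, take $\psi$ from (2), and let $I$ be the segment $[0,z]$. Let $p_*$ maximize over $S$ the function
$$\langle e,p-p_0\rangle-\frac{\mathrm{dist}_{L_2}(p-p_0,I)^2}{2\eta^2\rho}+\rho\,\langle\psi,f(p)-f(p_0)\rangle .$$
Write $p_*-p_0=\pi+w$, where $\pi$ is the projection of $p_*-p_0$ onto $I$. Comparison with $p=p_0$ gives $\|w\|_2^2/(2\eta^2\rho)\le3\rho+\|w\|_2$. Hence $\|w\|_2\le4\eta\rho$ and $\|p_*-p_0\|_1\le5\rho$. It suffices to show that $\pi=z$.

Put $\varphi=e-w/(\eta^2\rho)$. We have $\mathrm{dist}_{L_2}(p-p_0,I)\le\|w+p-p_*\|_2$. Maximality and (F3) therefore give, for all $p\in S$,
$$\langle\varphi,p-p_*\rangle+\rho\langle\psi,f(p)-f(p_*)\rangle\le\frac{\|p-p_*\|_2^2}{2\eta^2\rho}\le\frac{C\|p-p_*\|_1^{1+\gamma}}{\eta^2\rho}.$$
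Also $\|w\|_\infty\le C+C\rho/s\le C$, so $\|\varphi\|_\infty\le C/(\eta^2\rho)$. Thus $c\eta^2\rho\cdot(\varphi,\rho\psi)$ is normal at $p_*$, and Lemma 4 yields
$$\langle\Delta_{p_*},\varphi\otimes\psi\rangle\le C\varepsilon\,\eta^{-4}\rho^{-3}.$$
By $\mathfrak A_1$ and (F3), $\|\Delta_{p_*}-\Delta\|_\infty\le C(\rho+\zeta)^{\beta\gamma}$. Moreover $\|\varphi\|_1\le\|\varphi\|_2\le5/\eta$. Since $\langle\Delta,\varphi\otimes\psi\rangle=cs^2\langle\varphi,e\rangle$ by (2), condition (3) forces $\langle\varphi,e\rangle<1$. That is, $\langle w,e\rangle>0$. But a projection onto $I$ satisfies $\langle w,z-\pi\rangle\le0$. Therefore $\pi=z$, which proves the claim.

Now assume (3), and choose at least $(10\eta)^{-r}$ points $z$ in the $\rho$-ball of $E$ that are $10\eta\rho$ apart. Testing $p_z-p_{z'}$ against the unit vector along $z-z'$ gives $\|p_z-p_{z'}\|_1\ge cs\eta\rho$. All the $p_z$ lie in $B(p_0,5\rho)$, so (F2) gives
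$$(10\eta)^{-r}\le C(s\eta)^{-d}.$$
This is false for $\eta=c's^{d/(r-d)}$ with $c'$ small, so (3) must fail for that $\eta$. Take $\rho=c''(s^2\eta)^{1/(\beta\gamma)}$, with $c''$ so small that $\rho\le\min(s,1)$ and $C'\rho^{\beta\gamma}/\eta\le s^2/2$. Then
$$\varepsilon\,\eta^{-4}\rho^{-3}+\zeta^{\beta\gamma}\eta^{-1}\ge cs^2 .$$
Here $\zeta\le\varepsilon$, and $\eta,\rho$ are constant multiples of fixed powers of $s$. It follows that $s\le C\varepsilon^{c}$.

Finally, averaging $\Delta$ in $x$ over cubes of side $1/J$ gives a kernel of rank at most $J^k$ within $C/J$ of $\Delta$. So $\|\Delta\|_{(r-1)}^2\le J^ks^2+C/J^2$, and optimizing $J$ gives $\|\Delta\|_{(r-1)}\le Cs^{2/(k+2)}$. Together with (1), this proves the main result.

**Theorem 5** *Under $\mathfrak A_1$–$\mathfrak A_4$ there is a constant $a>0$ such that, for every $p_0\in S$,*
$$\mathbb E\,\|\hat g_0-g(p_0)\|_{(\lfloor d\rfloor)}\le C\Big(\frac{\log T+(1-\beta)\log n}{T}\Big)^a .$$

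For $\beta=1$ the bound tends to zero as $n\to\infty$. For $\beta<1$ it does so if also $\log M/\log n\to\infty$. When $d<1$, the left side is the ordinary $L_2$ risk.

#### 6.3.3. Smooth Families

Let $d$ be an integer. Let $\mathbb M_{\rm sm}\subset\mathbb M$ consist of the models with $S=\{p_\theta:\theta\in[0,1]^d\}$ for which, writing $q_\theta=f(p_\theta)$:

- the map $\theta\mapsto(p_\theta,q_\theta)\in L_1\times L_1$ has a derivative that is bounded by $L$ and $\frac12$-Hölder with constant $L$;
- $\|p_\theta-p_{\theta'}\|_1\ge|\theta-\theta'|/L$ and $\|\partial_vq_\theta\|_1\ge|v|/L$ for all $\theta,\theta',v$.

Run the estimator over $\mathbb M_{\rm sm}$. Let $\partial_ap,\partial_aq$ be the derivatives at $p_0$. By Hahn–Banach there are functions $\varphi_a,\psi_a$, bounded by $L$, with $\langle\varphi_a,\partial_bp\rangle=\langle\psi_a,\partial_bq\rangle=1_{\{a=b\}}$. Let $\varphi_a'$ be the corresponding functions for $\mathfrak m'$ at $p_0'$.

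Suppose that $|\varphi|,|\psi|\le C$ and
$$\langle\varphi,\partial_ap\rangle+\langle\psi,\partial_aq\rangle=0\quad\text{for all }a.\tag{4}$$
Taylor's theorem gives
$$|\langle\varphi,p-p_0\rangle+\langle\psi,f(p)-f(p_0)\rangle|\le C\|p-p_0\|_1^{3/2}\quad\text{on }S.\tag{5}$$
Rescale by a constant and apply Lemma 3 with $H=n^{1/12}$. On $\{D\le2HR^3\}$ we have $R|u|\le CR^{11/2}n^{-1/8}\le n^{-1/12}$. Hence $\langle\Delta,\varphi\otimes\psi\rangle\le Cn^{-\beta/12}$.

For the reverse inequality, let $\theta_0'$ be the parameter of $p_0'$ in $\mathfrak m'$, and put $U(\theta)=\langle\varphi,p'_\theta\rangle+\langle\psi,q'_\theta\rangle$. Lemma 2 and (5) give
$$|U(\theta)-U(\theta_0')|\le C\zeta+C|\theta-\theta_0'|^{3/2}.$$
A coordinate step of length $\zeta^{2/3}$ inside the cube then shows that $|\partial_aU(\theta_0')|\le C\zeta^{1/3}$. Subtracting $\sum_a\partial_aU(\theta_0')\varphi_a'$ from $\varphi$ changes it by $O(\zeta^{1/3})$ and makes (4) hold for $\mathfrak m'$. Exchanging the two models in the previous paragraph, we conclude that (4) implies
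$$|\langle\Delta,\varphi\otimes\psi\rangle|\le Cn^{-\beta/12}.\tag{6}$$

Now take arbitrary $|\varphi|,|\psi|\le1$, and write
$$\varphi=\varphi^0+\sum_a\langle\varphi,\partial_ap\rangle\varphi_a,\qquad\psi=\psi^0+\sum_b\langle\psi,\partial_bq\rangle\psi_b .$$
The following pairs all satisfy (4):
$$(\varphi^0,\psi^0),\quad(\varphi_a,-\psi_a),\quad(\varphi^0+\varphi_a,-\psi_a),\quad(\varphi_a,\psi^0-\psi_a),\quad(\varphi_a+\varphi_b,-\psi_a-\psi_b).$$
By (6) and bilinearity, every term of $\langle\Delta,\varphi\otimes\psi\rangle$ involving $\varphi^0$ or $\psi^0$ is $O(n^{-\beta/12})$. So is the symmetric part of the matrix $\langle\Delta,\varphi_a\otimes\psi_b\rangle$. Only its antisymmetric part is left. With (1), this gives the second result.

**Theorem 6** *Under $\mathfrak A_4$, for every model in $\mathbb M_{\rm sm}$ and every $p_0\in S$,*
$$\mathbb E\inf_{\Omega^\top=-\Omega}\Big\|\hat g_0-g(p_0)-\sum_{a,b=1}^d\Omega_{ab}\,\partial_ap\otimes\partial_bq\Big\|_\square\le C\big(n^{-\beta/12}+n^{-\beta/(k+2)}\big).$$
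*In particular, if $d=1$ then $\mathbb E\|\hat g_0-g(p_0)\|_\infty\le Cn^{-c}$, by (F3).*

### 6.4. Lower Bounds

In this section $K$ and $L$ exceed constants depending on $d$. All our examples have Lipschitz $g$, so they serve for every $\beta$.

Fix an integer $r$ with $1\le r\le2\lfloor d\rfloor+3$. For $a\le r$ let $\phi_a(x)=c_r\cos(\pi ax_1)$ and $\psi_a(y)=c_r\cos(\pi ay_1)$. Define
$$g_{\theta,\tau,\Omega}=(1+\theta\cdot\phi)\otimes(1+\tau\cdot\psi)+\phi^\top\Omega\psi .$$
Choose $c_r$ so small that these are $1$-Lipschitz densities, bounded below by $1/2$, whenever all entries of $\theta,\tau,\Omega$ lie in $[-2,2]$. Let $\Lambda_{\theta,\tau,\Omega}$ be the density of a frame drawn from $g_{\theta,\tau,\Omega}$. Put
$$\nabla_\Omega=\sum_{a,b}\Omega_{ab}\,\partial_{\theta_a}\partial_{\tau_b},\qquad(n)_j=\frac{n!}{(n-j)!}\ge(n/e)^j .$$

The next lemma says that dependence inside a frame acts as a differential operator on the parameters of the marginals. Integration by parts can then move it onto $\mathcal P$. Lemmas 7–10 are proved in the Appendix.

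**Lemma 7** *We have*
$$\Lambda_{\theta,\tau,\Omega}=\sum_{j=0}^n\Lambda^{(j)},\qquad\Lambda^{(j)}=\frac{\nabla_\Omega^j\Lambda_{\theta,\tau,0}}{j!\,(n)_j}.$$
*There is a $c_0>0$ such that, if $\max|\Omega_{ab}|\le c_0$, then $\|\Lambda^{(j)}\|_1\le C4^{-j}$ at every complex $(\theta,\tau)$ within distance $n^{-1/2}$ of $[-2,2]^{2r}$.*

**Lemma 8** *Let $r=\lfloor d\rfloor\ge1$, and let $B$ be the zero or the identity matrix. For all $\Omega$ with $\max|\Omega_{ab}|\le c_0$ and $B\Omega$ antisymmetric, there are models $\mathfrak m_\Omega\in\mathbb M$ with these properties.*

1. *They share the support $\{1+\theta\cdot\phi:\theta\in[0,1]^r\}$ and the function $f$, and $\theta$ has density at least $1/3$.*
2. *For $\theta\in[\frac13,\frac23]^r$, $g(p)=p\otimes f(p)+\phi^\top\Omega\psi$.*
3. *$\mathrm{TV}(F_{\mathfrak m_\Omega},F_{\mathfrak m_0})\le e^{-n^c}$.*

*If $B=I$ and $d=r$, these models lie in $\mathbb M_{\rm sm}$.*

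**Lemma 9** *For every integer $J\ge2$ there are two models in $\mathbb M$ whose frame laws are within $C2^{-J}$ in total variation. Their input measures agree up to a factor of $2$, and their joint densities differ at every input by $J^{-C}\phi^\top\psi$.*

**Lemma 10** *For each $\Omega\in\{0,c_0I\}$ there is a prior on models in $\mathbb M$ satisfying $g(p)=p\otimes f(p)+\phi^\top\Omega\psi$, with the following property. If $M\le n^c$ and $p_0\sim\mathcal P$, the two resulting laws of all the observations are within $o(1)$ in total variation.*

Let $\mathcal R_j$ be the minimax value of $\mathbb E\|\hat g-g(p_0)\|_{(j)}$ over $\mathbb M$, where $p_0\sim\mathcal P$ and $\hat g$ ranges over all density-valued estimators.

**Theorem 11** *There are constants $b,c>0$ such that the following hold.*

(a) *If $d\ge1$ and $M\le e^{n^c}$, then $\mathcal R_{\lfloor d\rfloor-1}\ge c$.*

(b) *If $d\ge2$ is an integer and $M\le e^{n^c}$, then $\mathbb M_{\rm sm}$ contains models, indexed by a fixed ball of antisymmetric matrices $\Omega$, whose $M$-frame laws are within $o(1)$ of one another. Their joint densities differ by $\phi^\top(\Omega-\Omega')\psi$ on a set of queries of probability at least $c$.*

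(c) *For all $M\ge2$, $\mathcal R_{\lfloor d\rfloor}\ge c(\log M)^{-b}$.*

(d) *If $M\le n^c$, then $\mathcal R_{\lfloor d\rfloor}\ge c$.*

*Proof.* (a) Use Lemma 8 with $B=0$ and $\Omega=t_iI$, where $t_i=ic_0/r$ for $i=0,\dots,r$. Fix a query as in property 2. For any density $\hat g$, compress $\hat g-p_0\otimes f(p_0)$ to the spans of the $\phi_a$ and the $\psi_a$. This gives an $r\times r$ matrix $A$ with bounded entries. Compression does not increase singular values, so the loss under the $i$th model is at least
$$s_r(A-c't_iI)\ge c\,|\det(A-c't_iI)|,\qquad c'=c_r^2/2 .$$
As a polynomial in $t$, the determinant has degree $r$ and a fixed leading coefficient. It therefore has modulus at least $c$ at one of the $r+1$ points $t_i$, and the $r+1$ losses sum to at least $c$. Given the query, the laws of the observations are within $o(1)$ of one another. Truncating the losses at $1$, taking expectations and integrating over the query proves (a).

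(b) This is Lemma 8 with $B=I$.

(c) Use Lemma 9 with $r=2\lfloor d\rfloor+1$ and $J=\lceil\log_2M+C\rceil$. The $M$-frame laws are within $1/2$. For each query, the two losses sum to at least $J^{-C}\|\phi^\top\psi\|_{(r-1)}\ge cJ^{-C}$.

(d) Use Lemma 10 with $r=2\lfloor d\rfloor+3$. Since $p_0\otimes f(p_0)$ has rank one, the loss is at least $\|\hat g-\phi^\top\Omega\psi\|_{(\lfloor d\rfloor+1)}$. These two quantities sum to at least $c_0\|\phi^\top\psi\|_{(r-1)}\ge c$. ∎

## 7. Examples

**Conditional densities.** Dividing a kernel by $p_0(x)$ preserves its rank. So when $p_0$ is bounded below, Theorem 5 recovers the conditional density $g(p_0)/p_0$ up to rank $\lfloor d\rfloor$, with no pairing.

**One latent state.** Suppose frames differ only through one unobserved variable, such as the age of a cell culture, and that both marginals move with it as in Section 6.3.3. Theorem 6 then recovers the full joint density at each age. The conditional law may itself change with age.

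## 8. Discussion and Conclusion

The doubling dimension entered distribution regression as a way to control rates. It also measures what is lost with the pairing: a term of rank $\lfloor d\rfloor$ in general, and an antisymmetric matrix for smooth nondegenerate families. The rest of the coupling can be read from the sampling noise. That noise shrinks as frames grow, which explains why larger frames require more frames.

Several questions remain. The exponents $a$ and $b$ in the logarithmic bounds do not match. For $\beta<1$ we do not know whether polynomially many frames suffice. Parts (a) and (b) of Theorem 11 make no claim beyond $M=e^{n^c}$. Finally, our estimator uses the constants of the class and an exhaustive search, so a practical method is still needed.

## Appendix

### Proof of Lemma 1

By (F2) and $\mathfrak A_1$, $S$ splits into $C(n/\delta)^{d/\beta}$ pieces on which $g$ varies by at most $\delta/(8n)$ in $L_1$. On each piece, replace $g$ by a member of a fixed $\delta/(8n)$-net of the $L$-Lipschitz densities. That net has log-cardinality at most $C(n/\delta)^{k+l}$. Round the vector of masses to accuracy $\delta/4$ in $\ell_1$. These changes move the frame law by at most $\delta/2$. Since $\delta\le1/n$, the net of Section 4 has size $N$ with $\log N\le\delta^{-C_0}$, for $\mathbb M$ or any subclass.

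Choose $c_*$ so small that $M\ge e^{R^2/c_*}\ge\delta^{-C_0-3}$. By Hoeffding's inequality, the empirical frequencies of all the events in Section 4 are within $\delta$ of their probabilities, except with probability $2N^2e^{-2M\delta^2}\le1/n$. The total variation error of the minimum distance estimate is at most three times the best error in the net plus twice the largest such deviation (Devroye & Lugosi, 2001, Ch. 6). This is at most $5\delta$. ∎

### Proof of Lemma 2

Give the graph of $f'$ the sum of the two $L_1$ metrics. By (F2) it has an $n^{-1/2}$-net of size at most $n^C$. To each net point $(p',q')$ attach
$$\xi(x,y)=\mathrm{sign}(p'-p)(x)+\mathrm{sign}(q'-f(p))(y).$$
The average $\bar\xi=n^{-1}\sum_j\xi(X_j,Y_j)$ does not depend on the pairing. Let $t=C_1R$, and let $\mathcal E$ be the event that $|\bar\xi-\langle\xi,g(p)\rangle|\le t/\sqrt n$ for all these $\xi$.

Take $C_1$ large. By Hoeffding's inequality, $\mathcal E$ has conditional probability at least $1/2$ under $\mathfrak m$ for every input in $B(p,n^{-1/(2\beta)})$. So $F_{\mathfrak m}(\mathcal E)\ge cn^{-d/(2\beta)}$ by (F1).

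Suppose the graph of $f'$ is farther than $(2t+1)/\sqrt n$ from $(p,f(p))$. Then for every input of $\mathfrak m'$, some $\bar\xi$ has mean at least $\langle\xi,g(p)\rangle+2t/\sqrt n$. Hence $F_{\mathfrak m'}(\mathcal E)\le e^{-t^2/8}$. As $R^2\ge\log n$, this contradicts closeness once $C_1$ and $C_*$ are large. ∎

### Proof of Lemma 3

Let $\xi=\varphi(x)+\psi(y)$ and $Z=\sqrt n(\bar\xi-\langle\xi,g(p_*)\rangle)$. Given the input $p$, the mean of $Z$ under $\mathfrak m$ is $u(p)$. Let $u'(p)$ be its mean under $\mathfrak m'$, and define $G'$ from $u'$ and $\mathcal P'$. Call $p$ *near* if $D(p)\le HR^3$. The hypothesis and Lemma 2, with the models exchanged, give $u,u'\le C_2R$ at near inputs. Let $\sigma^2$ and $\sigma'^2$ be the variances of $\xi$ under $g(p_*)$ and $g'(p_*')$, where $p_*'$ is the partner.

*Localization.* Let $\mathcal V$ consist of $0$ and the functions $\mathrm{sign}(p-p_*)$, for $p$ in an $n^{-1/2}$-net of $S\cup S'$ of size at most $n^C$. Put
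$$\hat D=\max_{v\in\mathcal V}\sqrt n\Big(\frac1n\sum_jv(X_j)-\langle v,p_*\rangle\Big)\ge0 .$$
With expectations in place of averages, this maximum lies in $[D(p)-2,D(p)]$. By Hoeffding's inequality, $|\hat D-D(p)|\le R^2$ except with conditional probability $e^{-R^3}$.

For $0\le\lambda\le R$ and $C_3=C_2+9$, consider the statistic
$$V_\lambda=\exp\big(-\hat D/H+\lambda\min(Z,C_3R)\big)\le e^{C_3R^2}.$$
Inputs that are not near, and the exceptional event, contribute $O(e^{-R^3/2})$ to its mean. Otherwise we may replace $\hat D$ by $D(p)$ at the cost of a factor $e^{O(R^2/H)}$.

*Moment generating function.* Fix a near input of $\mathfrak m$. Hoeffding's bounds give $\mathbb Ee^{2\lambda(Z-u)}\le e^{8R^2}$ and $\mathbb P(Z>C_3R)\le e^{-81R^2/8}$. By Cauchy–Schwarz, and since $\mathbb Ee^{\lambda Z}\ge e^{\lambda u}$, truncating $Z$ changes $\mathbb Ee^{\lambda Z}$ by a relative amount at most $e^{-R^2}\le1/n$. Expanding the cumulant generating function and using $\mathfrak A_1$,
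$$\log\mathbb Ee^{\lambda Z}=\lambda u+\frac{\lambda^2\sigma^2}2+O\Big(\frac{R^3}{\sqrt n}+R^2\Big(\frac{HR^3}{\sqrt n}\Big)^\beta\Big).$$
The error is $O(n^{-\beta/4})$. With $e_n=R^2/H+n^{-\beta/4}\le2$, we obtain
$$\mathbb E_{\mathfrak m}V_\lambda=e^{\lambda^2\sigma^2/2+O(e_n)}G(\lambda)+O(e^{-R^3/2}).$$
The same argument gives this formula for $\mathfrak m'$, with $\sigma'$ and $G'$.

*Comparison.* On $B(p_*,(R\sqrt n)^{-1/\beta})$ we have $|\lambda u|\le2L$ and $D\le1$. So $G(\lambda)\ge n^{-C_4}$ by (F1). Take $C_*\ge C_3+C_4+1$. Then closeness makes the two means of $V_\lambda$ differ by at most $n^{-C_4-1}$, and therefore
$$\frac{\lambda^2}2(\sigma'^2-\sigma^2)+\log G'(\lambda)=\log G(\lambda)+O(e_n).$$
Take second differences at $\lambda=0,R/2,R$. Since $\log G'$ is convex,
$$\frac{R^2}4(\sigma'^2-\sigma^2)\le\log\frac{G(0)G(R)}{G(R/2)^2}+Ce_n .$$
The marginals of $g(p_*)$ and $g'(p_*')$ agree within $\zeta$. Hence $\sigma'^2-\sigma^2=2\langle\Delta_{p_*},\varphi\otimes\psi\rangle+O(\zeta)$, and the lemma follows. ∎

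### Proof of Lemma 7

Expand
$$\Lambda_{\theta,\tau,\Omega}=\frac1{n!}\sum_{\pi}\prod_ig_{\theta,\tau,\Omega}(x_i,y_{\pi(i)})$$
in powers of $\Omega$. The terms of degree $j$ correspond to partial matchings of size $j$. Each such matching lies in a fraction $1/(n)_j$ of the permutations $\pi$. Every factor of $\Lambda_{\theta,\tau,0}$ is affine in $\theta$ or in $\tau$, so $\nabla_\Omega^j\Lambda_{\theta,\tau,0}$ produces each partial matching exactly $j!$ times. This proves the identity.

For real $\theta$, $p=1+\theta\cdot\phi$ and complex $z$, we have
$$\Big(\int|p+z\cdot\phi|\Big)^2\le\int\frac{|p+z\cdot\phi|^2}p\le1+C|z|^2 .$$
So $\|\Lambda_{\theta+z,\tau+z',0}\|_1\le e^{Cn(|z|^2+|z'|^2)}$, which covers $j=0$. For $j\ge1$, Cauchy's estimate with radius $\sqrt{j/n}$ gives
$$\|\Lambda^{(j)}\|_1\le(r^2c_0)^j\,\frac{(j!)^2(n/j)^je^{Cj}}{j!\,(n/e)^j}\le(Cc_0)^j .$$
Take $c_0$ small. ∎

### Proof of Lemma 8

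We add a tiny, rapid oscillation to $f$ and adjust the weights along it.

Let $J=\lceil n^{c}\rceil$ with $c$ small, $\kappa=n^{-9/10}$, $\omega=n^{3/5}$ and $\Gamma(t)=(\cos2\pi t_a)_{a\le r}$. Fix a Gevrey cutoff $0\le\chi\le1$, supported inside $(0,1)^r$ and equal to $1$ on $[\frac13,\frac23]^r$, with $|\partial^\alpha\chi|\le C^{|\alpha|}(\alpha!)^2$. Thus $|\partial^\alpha\chi|\le J^{3|\alpha|}$ for $|\alpha|\le3J$. Assign to $\theta$ the joint density
$$g_{\theta,\tau(\theta),\chi(\theta)\Omega},\qquad\tau(\theta)=B\theta+\kappa\Gamma(\omega\theta).$$
The derivative of $\tau$ is $B+o(1)$. Its $\frac12$-Hölder constant is $O(\kappa\omega^{3/2})=O(1)$. So the models lie in the stated classes, provided the density of $\theta$ is between $1/3$ and $3$.

*The weights.* Let $\mu$ be the law of $\Gamma(t)$ for uniform $t\in[0,1]^r$. Let $\Pi\subset L_2(\mu)$ be the space of polynomials in $\eta\in[-1,1]^r$ of total degree at most $2J$. On smooth $\Pi$-valued functions of $\theta$, define
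$$\mathcal TQ=\sum_{j=1}^J\frac{\chi^j}{j!\,(n)_j}\Big(\kappa^{-1}\sum_{a,b}\Omega_{ab}\partial_{\theta_a}\partial_{\eta_b}\Big)^jQ .$$
Let $\mathsf D_b$ be the adjoint of $\partial_{\eta_b}$ on $\Pi$. The adjoint of $\mathcal T$ with respect to $d\theta\,d\mu$ is
$$\mathcal T^*W=\sum_{j=1}^J\frac1{j!\,(n)_j}\Big(-\kappa^{-1}\sum_{a,b}\Omega_{ab}\partial_{\theta_a}\mathsf D_b\Big)^j(\chi^jW).$$
Any product of more than $2J$ operators $\mathsf D_b$ vanishes. So $W=\sum_{i=0}^{2J}(-\mathcal T^*)^i1$ solves $(I+\mathcal T^*)W=1$. Equivalently,
$$\iint\big(W\,(I+\mathcal T)Q-Q\big)\,d\theta\,d\mu=0\quad\text{for all such }Q.\tag{7}$$

The Chebyshev basis gives $\|Q\|_\infty\le J^C\|Q\|_{L_2(\mu)}$ on $\Pi$. Markov's inequality for polynomials then gives $\|\mathsf D_b\|\le J^C$. Now $W-1$ is a sum over $1\le j\le2J$ of at most $C^j$ terms. Each term has $j$ factors $\chi$, $j$ derivatives in $\theta$, $j$ operators $\mathsf D_b$, and a coefficient at most $(C/(n\kappa))^j$. By Leibniz's rule, for $|\alpha|\le J$,
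$$|\partial_\theta^\alpha(W-1)|\le J^{C(1+|\alpha|)}\sum_{j\ge1}\big(J^Cn^{-1/10}\big)^j\le\tfrac12J^{C|\alpha|}.\tag{8}$$
Give $\theta$ a density proportional to $W(\theta,\Gamma(\omega\theta))\in[\frac12,\frac32]$.

*The frame laws.* Put $\tilde\Lambda(\theta,\eta)=\Lambda_{\theta,B\theta+\kappa\eta,0}$. By the chain rule, $\kappa^{-1}\sum\Omega_{ab}\partial_{\theta_a}\partial_{\eta_b}$ acts on it as $\nabla_\Omega+\partial_\tau^\top B\Omega\,\partial_\tau$. The last term vanishes by antisymmetry. Define
$$U(\theta,t)=\big[W(I+\mathcal T)\tilde\Lambda-\tilde\Lambda\big](\theta,\Gamma(t)).$$
By Lemma 7, the unnormalized frame density of $\mathfrak m_\Omega$ minus that of $\mathfrak m_0$ equals $\int U(\theta,\omega\theta)\,d\theta+O(2^{-J})$ in $L_1$.

The function $U$ is periodic in $t$ and vanishes for $\theta$ outside the support of $\chi$. Thus
$$\int U(\theta,\omega\theta)\,d\theta=\int_{[0,1]^r}\omega^{-r}\sum_{m\in\mathbb Z^r}U\Big(\frac{m+t}\omega,t\Big)\,dt .$$
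Lemma 7, Cauchy's estimate and (8) give $\|\partial_{\theta_a}^JU\|_1\le(J^C\sqrt n)^J$. By Poisson summation, the inner Riemann sum differs from $\int U(\theta,t)\,d\theta$ by at most $C(J^C\sqrt n/\omega)^J\le2^{-J}$.

It remains to bound $\iint U\,d\theta\,dt$. By (7), we may subtract from $\tilde\Lambda$ its Taylor polynomial of degree $2J$ in $\eta$. By Lemma 7, the remainder has norm at most $(C\kappa\sqrt n)^{2J}$, for complex $|\eta|_\infty\le2$ and complex $\theta$ within $c/\sqrt n$ of the cube. By Cauchy's estimate, the $j$th term of $\mathcal T$ multiplies this bound by at most $(CJ/(\kappa\sqrt n))^j$. The total is at most $CJ(CJ\kappa\sqrt n)^J\le2^{-J}$.

So the unnormalized densities differ by $O(2^{-J})$. In particular the normalizing constant is $1+O(2^{-J})$. Property 3 follows after decreasing $c$. ∎

### Proof of Lemma 9

Let $\mathcal C=\{\sum_{i\ge1}e_i\varrho^i:e_i\in\{0,1\}\}$. Choose $\varrho\le1/10$ so small that $\mathcal C^{2r}$ has dimension at most $d$. Let $\mu$ be the measure on $\mathcal C^{2r}$ with independent fair digits. For $u,v\in\mathcal C^r$, put
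$$(\theta,\tau)=cn^{-1/2}(u+v/2,\ v),$$
with $c$ chosen so that $|(\theta,\tau)|\le n^{-1/2}/4$. The four possible digits of a coordinate of $u+v/2$ are distinct. Considering the first differing digit shows that $(u,v)\mapsto u+v/2$ is bi-Lipschitz. So $\tau$ is a Lipschitz function of $\theta$. For fixed small $\Omega$, the densities $g_{\theta,\tau,\Omega}$ therefore form a model in $\mathbb M$ under any weights within a factor $2$ of $\mu$.

We use the following known result (Lithner, 1994; for the ternary set, Białas & Volberg, 1993). Every uniformly perfect compact subset of the line, such as $\mathcal C$, has an exponent $m$ such that
$$\sup_{\mathcal C}|Q'|\le J^m\sup_{\mathcal C}|Q|$$
for all $J\ge2$ and all polynomials $Q$ of degree at most $J$.

Apply this in each variable to a polynomial $Q$ of degree at most $J$ on $\mathcal C^{2r}$. By Taylor's formula, $|Q|$ stays above half its maximum within distance $cJ^{-m}$ of a maximizer. Hence $\sup|Q|\le J^C\int|Q|\,d\mu$.

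Let $\Omega=tI$ and $\mathcal T=\sum_{j=1}^{\min(J,n)}\nabla_\Omega^j/(j!\,(n)_j)$. Then
$$\sup|\mathcal TQ|\le\big(e^{CtJ^{2m}}-1\big)\sup|Q| .$$
For $t=J^{-C}$ with $C$ large, this gives $|\int\mathcal TQ\,d\mu|\le\frac12\int|Q|\,d\mu$. By Hahn–Banach there is a function $|w|\le\frac12$ with $\int\mathcal TQ\,d\mu=\int Qw\,d\mu$ for all such $Q$. Taking $Q=1$ gives $\int w\,d\mu=0$.

Compare the model with weights $\mu$ and $\Omega=tI$ to the model with weights $(1+w)\mu$ and $\Omega=0$. By Lemma 7, their frame densities differ by
$$\int(\mathcal T-w)\Lambda_{\theta,\tau,0}\,d\mu+O(4^{-J}).$$
The Taylor polynomial of degree $J$ at the origin contributes nothing to the integral. The remainder has norm at most $C2^{-J}$ on the complex ball of radius $n^{-1/2}/2$. By Cauchy's estimate, the $j$th term of $\mathcal T$ multiplies this by at most $(CtJ)^j\le2^{-j}$. ∎

### Proof of Lemma 10

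Truncate the expansions defining $\mathcal C$ after $N$ digits, where $\varrho^N$ is of order $n^{-1/4}$. This gives $2^N\ge n^{c'}$ points. To each point $x$ attach
$$(\theta,\tau)=(x,0,\dots,0)+n^{-1/3}z_x .$$
Here the $z_x$ are independent, with a fixed smooth density $\nu$ that is supported in $[0,1]^{2r}$ and satisfies $|\partial^\alpha\nu|\le C^{1+|\alpha|}(\alpha!)^2$. Give the points equal weights and the joint densities $g_{\theta,\tau,\Omega}$. The perturbations are much smaller than the spacing, so every realization belongs to $\mathbb M$.

Treat the query as one more frame. Some point is drawn twice with probability at most $(M+1)^22^{-N}$. Given distinct points, the frames are independent under the prior, with densities $\int\Lambda_{\theta,\tau,\Omega}\,\nu(z)\,dz$. Apply Lemma 7, and integrate by parts in the terms with $1\le j\le J=\lceil\log n\rceil$. The densities for the two values of $\Omega$ then differ in $L_1$ by at most
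$$\sum_{j=1}^J\big(CJ^4n^{-1/3}\big)^j+C4^{-J}\le n^{-1/4}.$$
So the total variation is at most $(M+1)^2n^{-c'}+(M+1)n^{-1/4}$. This is $o(1)$ for $M\le n^c$ with $c$ small. ∎
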